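# Limits of Greedy Budget Optimization for Advertising Campaigns with Carryover Effects and Returning Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When advertising has positive carryover effects in a Markov model of user behavior, a larger budget never calls for withdrawing an ad. Archak, Mirrokni and Muthukrishnan used this fact to solve the budget allocation problem greedily. Their model assumes that a user who drops out is gone. We determine how far their result extends when such users may come back.

Consider two advertising levels, prices in $[1,\rho]$, a probability $\alpha$ of leaving for good at every step, and a probability $q$ that a user who has only lapsed starts again. Put $\kappa=q(1-\alpha)$ and $\theta=\kappa\rho/\alpha$. If $\theta\le1$, keywords can still be switched on one at a time, and the optimal revenue for $n$ keywords has at most $n$ breakpoints as a function of the budget. For every choice of parameters with $\theta>1$, we construct campaigns with at least $2^{n-2}$ breakpoints. We also find the worst-case cost of never withdrawing an ad. The greedy order always secures a $1-\kappa$ fraction of the optimum, and as $\theta\to\infty$ no monotone schedule of randomized stationary policies can guarantee more. Finally, in the original model without returns, deciding exactly whether one keyword is advertised takes $\Omega(n/\log n)$ rounds for any deterministic algorithm that reads the prices through polynomially many sign tests of polynomial degree per round. The greedy algorithm takes $n$ rounds.

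**Keywords:** budget optimization, carryover effects, Markov Decision Processes, indexability, lower bounds

## 1. INTRODUCTION

Advertisers revise their budgets often, and it helps if a budget increase only adds keywords to a campaign. Archak, Mirrokni and Muthukrishnan [4] proved that optimal campaigns have this form when users follow a Markov chain and advertising has *positive carryover*: an ad never lowers the probability of any transition other than a departure. Their greedy algorithm finds the optimal policies for all budgets in one pass, and they give a parallel implementation.

In their model every departure is final. They remark that one cannot tell whether a user has left or will come back, and they assume the former [4, footnote 8]. In this paper we add one edge to their chain, from the non-conversion state back to the begin state. Their positive carryover condition continues to hold as stated, but the solution can change completely.

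EXAMPLE 1. A retailer can buy a cheap generic keyword and an expensive product keyword. The generic ad converts a few users and draws the rest into comparison shopping, from which they never return. Without that ad, these users would have ended the session, and some would have come back later with the product query. On a small budget the retailer cannot afford the product keyword, so a returning user is worth little and the generic ad is a good purchase. On a large budget a returning user is worth much more, and it can pay to withdraw the generic ad. □

We use two advertising levels and the parameters $\kappa$ and $\theta$ defined in the abstract. Our contributions are the following.

- *(Threshold)* Optimal policies can be chosen monotone in the budget for all campaigns with given parameters if and only if $\theta\le1$. Above the threshold, the number of breakpoints jumps from $n$ to at least $2^{n-2}$, within a factor of four of the maximum possible (Theorem 1). It also becomes NP-hard to tell whether a keyword will be used if the budget is raised (Theorem 2). For the value $\alpha=1/2$ used in [4], the threshold is $q\rho=1$. With a price ratio of 100, any return rate above 1% crosses it.
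- *(Approximation)* For $\theta>1$, every campaign has a monotone schedule that earns a fraction $(1-\kappa)/(1-\kappa/\theta)$ of the optimum at every budget. As $\theta\to\infty$, the best worst-case guarantee of monotone schedules of randomized stationary policies is exactly $1-\kappa$ (Theorem 3). The order computed as if nobody returned already attains $1-\kappa$.
- *(Parallel Lower Bound)* The same construction limits parallel algorithms in the original model. An exact deterministic algorithm that tests the signs of $p$ polynomials of degree $\Delta$ in the prices per round needs $\Omega(n/\log(2p\Delta))$ rounds, even on an acyclic chain (Theorem 4). This bound is unconditional.

The campaigns behind Theorems 1, 2 and 4 use exponentially small probabilities, so those results concern exact optimization. Theorem 3 gives a constant-factor loss. For a single given budget, the linear program of [4] remains solvable in polynomial time throughout.

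## 2. RELATED WORK

Monotonicity of the optimal policy in a Lagrange multiplier is Whittle's notion of *indexability* [13]. Gast, Gaujal and Khun [6] test it in subcubic time. The result closest to our threshold is by Akbarzadeh and Mahajan [1, Proposition 2]. They give sufficient conditions for indexability, one of which is a discount factor below $1/2$. For equal prices, the case $\theta\le1$ is an instance of their condition (c), and our Lemma 1 is the same kind of estimate with unequal prices. Our contribution is the converse. For $q=\rho=1$, it shows that every discount factor above $1/2$ admits arms with exponentially many different optimal policies along the subsidy axis.

Exponentially long solution paths are classical for general complementarity problems. The recursion in Lemma 3 is a form of Murty's example [8], and also the iterated tent map used for ReLU networks by Telgarsky [11]. That recursion needs negative interactions, which positive carryover forbids. We show that one return edge supplies all of them. Allman, Lo and McCormick [2] found a related phenomenon for monotone minimum cuts, whose number is linear with one parameter and exponential with two.

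Monotone schedules are a form of incremental maximization; see Bernstein et al. [5]. Options at widely separated scales, which we use in Section 6, are a common device in that area. We know of no earlier competitive analysis of the model of [4].

Papadimitriou and Tsitsiklis [9] proved that general Markov Decision Processes (MDPs) are P-complete. The idea of deriving unconditional parallel lower bounds from parametric complexity is due to Mulmuley [7]. It does not apply to the budget parameter in [4], which yields only $n$ breakpoints. We apply it to a two-dimensional family of prices.

## 3. OUR MODEL AND PROBLEM

Let $X$ be a set of $n$ keywords. A user starts at a keyword drawn from a distribution $\beta$. At keyword $x$, the advertiser chooses a level $a\in\{0,1\}$ and pays $a\,d(x)$, where $d(x)>0$ is the *price*. Fix $\alpha\in(0,1)$ and write $\gamma=1-\alpha$. The user then

- leaves for good with probability $\alpha$;
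- converts with probability $r(x,a)$, which earns 1 and ends the process;
- moves to keyword $y$ with probability $\mathcal P_{xay}$;
- *lapses* with the remaining probability $\ell(x,a)=\gamma-r(x,a)-\sum_y\mathcal P_{xay}\ge0$.

A lapsed user returns with probability $q\in[0,1]$ and starts a new *session* at a keyword drawn from $\beta$. We always assume positive carryover:
$$r(x,1)\ge r(x,0),\qquad \mathcal P_{x1y}\ge\mathcal P_{x0y}\qquad\text{for all }x,y\in X.$$
For $q=0$ this is a special case of the model of [4], with lapsing as its non-conversion state.

An *$(\alpha,q,\rho)$-campaign* is such an instance with all prices in $[1,\rho]$. Recall that
$$\kappa=q\gamma,\qquad \theta=\kappa\rho/\alpha .$$
Informally, $\theta$ bounds the future spending that one ad can displace by preventing a lapse.

For a policy $u$, let $R(u)$ and $D(u)$ be the expected total revenue and cost. Let
$$\mathrm{OPT}(V)=\max\{R(u):D(u)\le V\},$$
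where the maximum is over all policies, including history-dependent ones. A *stationary* policy is a vector $u\in[0,1]^X$ of advertising probabilities.

DEFINITION 1. A *monotone schedule* assigns to every budget $V\ge0$ a stationary policy $u^V$ with $D(u^V)\le V$, such that $u^V(x)$ is nondecreasing in $V$ for every $x$. It is *$c$-competitive* if $R(u^V)\ge c\cdot\mathrm{OPT}(V)$ for all $V$.

The greedy algorithms of [4] move the advertising levels in one direction only. They therefore produce a monotone schedule on any model to which they are applied.

## 4. STANDARD FACTS ABOUT CONSTRAINED MDPS

Every step ends the process with probability at least $\alpha$. The model is thus a discounted MDP, and a user makes at most $1/\alpha$ visits in expectation. We use the following standard facts [3, 10].

**Fact 1.** The pairs $(D(u),R(u))$ over all policies form the convex hull of the pairs of the $2^n$ deterministic stationary policies. Every such pair is attained by a stationary policy. Hence OPT is concave, nondecreasing and piecewise linear, with at most $2^n$ breakpoints. Both $R$ and $D$ are continuous on $[0,1]^X$.

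**Fact 2.** For $\lambda\ge0$, let $\pi_\lambda(x)\in[0,1]$ be the largest expected value of revenue minus $\lambda$ times cost, starting from $x$. It satisfies the Bellman equation. It is convex and nonincreasing in $\lambda$, with Lipschitz constant $\max_y d(y)/\alpha$. The value of a lapse is
$$\mu(\lambda)=q\sum_x\beta(x)\pi_\lambda(x),$$
and the *advantage* of advertising at $x$ is
$$A_x(\lambda)=r(x,1)-r(x,0)-\lambda d(x)+\sum_y(\mathcal P_{x1y}-\mathcal P_{x0y})\pi_\lambda(y)-\big(\ell(x,0)-\ell(x,1)\big)\mu(\lambda).\tag{1}$$
A stationary policy $u$ is *consistent with $\lambda$* if $u(x)=1$ whenever $A_x(\lambda)>0$ and $u(x)=0$ whenever $A_x(\lambda)<0$. Every consistent policy attains $\pi_\lambda$ from every keyword, and so maximizes $R-\lambda D$. Conversely, every stationary maximizer obeys these two rules at each $x$ with $\beta(x)>0$.

**Fact 3.** If $u$ maximizes $R-\lambda D$, then $u$ is optimal for the budget $D(u)$, and $\lambda$ is a supergradient of OPT at that budget. If $\lambda\ge0$ is a supergradient of OPT at $V$, then every optimal policy for $V$ maximizes $R-\lambda D$.

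## 5. THE THRESHOLD FOR GREEDY OPTIMALITY

LEMMA 1 (GREEDY PATH). *Let $\theta\le1$. Every $(\alpha,q,\rho)$-campaign has a continuous, coordinatewise nondecreasing path of stationary policies $u_\tau$, $\tau\in[0,1]$, such that $u_0=0$, $u_1$ maximizes $R$, and $R(u_\tau)=\mathrm{OPT}(D(u_\tau))$ for all $\tau$. Moreover, OPT has at most $n$ breakpoints.*

PROOF. Let $\lambda<\lambda'$. In (1), the sum over $y$ is nonincreasing in $\lambda$, and $0\le\ell(x,0)-\ell(x,1)\le\gamma$. By Fact 2,
$$A_x(\lambda')-A_x(\lambda)\le(\lambda'-\lambda)(-1+\gamma q\rho/\alpha)\le0.$$
So $A_x$ is continuous and nonincreasing, and it is negative for large $\lambda$. Let $\lambda_x=\min\{\lambda\ge0:A_x(\lambda)\le0\}$.

Take the keywords with $\lambda_x>0$ in decreasing order of $\lambda_x$, and raise their probabilities from 0 to 1, one at a time. While $x$ is being raised, $A_x(\lambda_x)=0$. Keywords already raised have nonnegative advantage at $\lambda_x$, and all others have nonpositive advantage. The policy is therefore consistent with $\lambda_x$, and it is optimal for its own cost by Fact 3. The final policy is consistent with 0.

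While $x$ is being raised, $R-\lambda_xD$ is constant. Hence the graph of OPT lies on at most $n$ lines and one further horizontal line, and a concave function with such a graph has at most $n$ breakpoints. □

For $q=0$ this is the greedy path of [4].

### 5.1 Simulating Negative Interactions

Write $g^+=\max(g,0)$. A *program* of length $m$ is a sequence of functions on $[0,1]$ of the form
$$g_i(t)=a_i+c_it+\sum_{j<i}N_{ij}\,g_j(t)^+,\qquad i=1,\dots,m,$$
with coefficients of any sign. Above the threshold, the advantages of a campaign can imitate every program.

The construction has two ingredients. A loyal group of users makes a lapse so valuable that the displaced spending cancels the price of an ad. A lapse also leads to every simulating keyword with a small probability, so preventing it acts as a negative carryover to all of them. Direct transitions then correct each of these effects to the desired value.

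LEMMA 2 (SIMULATION). *Let $\theta>1$ and $\delta\in(0,1)$, and let $g_1,\dots,g_m$ be a program. There are an $(\alpha,q,\rho)$-campaign with keywords $x_1,\dots,x_m,z,o$ and positive numbers $\lambda_0,s_1,\dots,s_m$ such that $\beta(x_i)>0$ for all $i$ and, for every $t\in[0,1]$ and $\lambda=t\lambda_0/2$,*
$$|A_{x_i}(\lambda)/s_i-g_i(t)|\le\delta,\qquad A_z(\lambda)>0,\qquad A_o(\lambda)=-\lambda.$$
*For fixed rational $\alpha,q,\rho$, the campaign can be computed in polynomial time from a rational program and $\delta$.*

PROOF. *Construction.* Since $\theta>1$, we can fix a rational $h\in(0,\gamma)$ with
$$b:=\frac{\alpha+h}{q\rho}<\gamma .$$
Put $\lambda_0=h/\rho$, so that $\lambda_0<b$. Let $K\ge1$ bound the absolute values of the coefficients of the program. For a small $w>0$, define
$$B=b\,\frac{1-\kappa mw}{1-mw},\qquad \omega=\frac{qw}{1-\kappa mw},\qquad s_i=w^{2i},$$
$$b_i=B\Big(1+\frac{2c_is_i}{\lambda_0}\Big),\qquad r_i=\lambda_0+s_i(a_i+2c_i),$$
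$$p_{ij}=b_i\omega+N_{ij}\frac{s_i}{s_j}\quad(j<i),\qquad e_i=b_i-r_i-\alpha\sum_{j<i}p_{ij}.$$
The campaign is as follows. Each entry lists probabilities with total $\gamma$.

| Keyword | Price | $\beta$ | Without ad | With ad |
|---|---|---|---|---|
| $o$ | 1 | 0 | stay: $\gamma$ | stay: $\gamma$ |
| $z$ | $\rho$ | $1-mw$ | lapse: $\gamma$ | convert: $h$; stay: $\gamma-h$ |
| $x_i$ | 1 | $w$ | lapse: $\gamma$ | convert: $r_i$; to $x_j$ ($j<i$): $p_{ij}$; to $o$: $e_i$; lapse otherwise |

As $w\to0$, we have $b_i\to b$, $r_i\to\lambda_0$, $p_{ij}/w\to bq$ and $e_i\to b-\lambda_0$. All these limits are positive. Also $r_i+e_i+\sum_jp_{ij}\to b<\gamma$. So the probabilities are valid once $mKw$ is below a constant depending only on $\alpha,q,\rho,h$. We take this constant small enough that also
$$0<b_i<1,\qquad \omega\le2w,\qquad \frac{mw}{\alpha}<\frac{h}{2(\alpha+h)}.$$
Positive carryover is immediate from the table.

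*The value of a lapse.* Fix $t\in[0,1]$ and $\lambda=t\lambda_0/2$. Write $\pi=\pi_\lambda$, $\mu=\mu(\lambda)$, $A_i=A_{x_i}(\lambda)$ and $f_i=A_i^+$. Clearly $\pi(o)=0$, $A_o(\lambda)=-\lambda$ and $\pi(x_i)=\gamma\mu+f_i$.

Advertising forever at $z$ gives
$$\pi(z)\ge\frac{h-\lambda\rho}{\alpha+h}\ge\frac{h}{2(\alpha+h)}.$$
If not advertising were optimal at $z$, we would have $\pi(z)=\gamma\mu$ and $\mu\le\pi(z)+mw$. This would give $\pi(z)\le mw/\alpha$, a contradiction. Hence $A_z(\lambda)>0$ and $\pi(z)=(h-\lambda\rho)/(\alpha+h)$. Solving
$$\mu=q\Big[(1-mw)\pi(z)+mw\gamma\mu+w\sum_jf_j\Big]$$
for $\mu$ gives
$$\mu=\frac{\lambda_0-\lambda}{B}+\omega\sum_{j=1}^mf_j.\tag{2}$$

*The advantages.* Since $\pi(x_j)-\mu=f_j-\alpha\mu$, equation (1) becomes
$$A_i=-\lambda+r_i(1-\mu)-e_i\mu+\sum_{j<i}p_{ij}(f_j-\alpha\mu)=r_i-\lambda-b_i\mu+\sum_{j<i}p_{ij}f_j.\tag{3}$$
The definitions of $r_i$ and $b_i$ give
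$$r_i-\lambda-b_i(\lambda_0-\lambda)/B=s_i(a_i+c_it).$$
Substitute (2) into (3) and put $G_i=A_i/s_i$. Then
$$G_i=a_i+c_it+\sum_{j<i}N_{ij}G_j^+-E_i,\qquad E_i=b_i\omega\sum_{j\ge i}\frac{s_j}{s_i}G_j^+\ge0.$$
It follows that $G_i\le2K+K\sum_{j<i}G_j^+$. By induction, $G_i^+\le2K(1+K)^{i-1}\le2(1+K)^m$, and so $E_i\le4wm(1+K)^m$. Finally,
$$|G_i-g_i(t)|\le K\sum_{j<i}|G_j-g_j(t)|+E_i,$$
and a second induction gives $|G_i-g_i(t)|\le4wm(1+K)^{2m}$. This is at most $\delta$ for a suitable $w$ with polynomially many bits. □

LEMMA 3 (TENT PROGRAM). *Let $g_i(t)=t-2^{-i}-2\sum_{j<i}g_j(t)^+$ for $i=1,\dots,m$. Then*
$$g_i(t)=\mathrm{dist}(t,\,2^{2-i}\mathbb Z)-2^{-i}\qquad\text{on }[0,1].$$
*For every $S\subseteq\{1,\dots,m\}$ there is $t_S\in(0,1)$ with $g_i(t_S)\ge2^{-m-1}$ for $i\in S$ and $g_i(t_S)\le-2^{-m-1}$ for $i\notin S$.*

PROOF. We have $g_1=t-1/2$ and $g_{i+1}=2^{-i-1}-|g_i|$. The formula follows by induction.

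Let $t$ be one of the $2^m$ odd multiples of $2^{-m-1}$ in $(0,1)$. Every $g_i(t)$ is then an odd multiple of $2^{-m-1}$, and $|g_m(t)|=2^{-m-1}$. Since $|g_i|=2^{-i-1}-g_{i+1}$, the signs determine $g_m,\dots,g_1$ in turn, and hence $t$. So the $2^m$ points have distinct sign patterns. □

### 5.2 Linear or Exponential

THEOREM 1 (THRESHOLD). *Fix $\alpha\in(0,1)$, $q\in[0,1]$ and $\rho\ge1$.*

*(a) If $\theta\le1$, every $(\alpha,q,\rho)$-campaign with $n$ keywords has a 1-competitive monotone schedule, and OPT has at most $n$ breakpoints.*

*(b) If $\theta>1$, then for every $n\ge4$ there is an $(\alpha,q,\rho)$-campaign with $n$ keywords in which OPT has at least $2^{n-2}$ breakpoints. Among $n-2$ of its keywords, every subset is, for some budget, exactly the set advertised by every optimal stationary policy. In particular, no monotone schedule is 1-competitive.*

PROOF. (a) Take the path of Lemma 1 and let $u^V=u_{\tau(V)}$, where
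$$\tau(V)=\max\{\tau:D(u_\tau)\le V\}.\tag{4}$$
This is nondecreasing in $V$. Either $\tau(V)=1$ or, by continuity, $D(u^V)=V$. In both cases $u^V$ is optimal for $V$.

(b) Apply Lemma 2 to the tent program with $m=n-2$ and $\delta=2^{-m-2}$. Fix $S$. At $\lambda=t_S\lambda_0/2$ all advantages are nonzero, and $A_{x_i}(\lambda)>0$ exactly for $i\in S$. One deterministic policy $u$ is therefore consistent with all multipliers near $\lambda$.

By Fact 3, OPT has an interval of supergradients at $V_S=D(u)>0$, so $V_S$ is a breakpoint. By Facts 2 and 3, every optimal stationary policy for $V_S$ always advertises on $x_i$ if $i\in S$, and never does so otherwise. The budgets $V_S$ are thus distinct. A monotone schedule cannot be optimal at both $V_{\{1\}}$ and $V_{\{2\}}$. □

THEOREM 2 (HARDNESS). *Fix rational $\alpha,q,\rho$ with $\theta>1$. Given an $(\alpha,q,\rho)$-campaign, a keyword $x$ and a budget $V_0$, it is NP-hard to decide whether some optimal stationary policy for some budget $V\ge V_0$ advertises on $x$.*

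PROOF. Take a 3-CNF formula on $k$ variables, and start with the tent program of length $k$. Give the two literals of variable $i$ the values
$$(\pm2^{k+1}g_i)^+-(\pm2^{k+1}g_i-1)^+.$$
This takes four more functions per variable, because $g_i$ is affine in $t$ and the earlier $g_j^+$. For each clause, append the function equal to 1 minus the sum of the values of its literals. Finally, append $g_{\rm out}$, equal to $1/2$ minus the sum of the positive parts of the clause functions.

At $t_S$, the literals take the 0/1 values of the assignment $S$. So if the formula is satisfiable, $g_{\rm out}(t)=1/2$ for some $t\in(0,1)$. At any $t$, a literal has a nonzero value only if it is true under the assignment $\{i:g_i(t)>0\}$. So if the formula is unsatisfiable, $g_{\rm out}\le-1/2$ on $[0,1]$.

Apply Lemma 2 with $\delta=1/4$, and let $x$ be the keyword of $g_{\rm out}$. Let $V_0$ be the cost of a policy consistent with $\lambda_0/2$, which can be computed by linear programming.

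In the satisfiable case, $A_x(\lambda)>0$ for some $\lambda<\lambda_0/2$. A policy consistent with $\lambda$ advertises on $x$ and is optimal for its own cost. That cost is at least $V_0$, by Fact 3 and concavity.

In the unsatisfiable case, $A_x<0$ on $[0,\lambda_0/2]$. At every $V\ge V_0$, OPT has a supergradient in this interval. By Facts 2 and 3, no optimal stationary policy for $V$ advertises on $x$. □

## 6. THE COST OF MONOTONE SCHEDULES

For a stationary policy $u$, let $R_0(u)$, $D_0(u)$ and $L(u)$ be the expected revenue, the expected cost and the lapse probability of one session. The first step of a session already loses the user with probability $\alpha$, so $L(u)\le\gamma$. Sessions are identically distributed, which gives
$$R(u)=\frac{R_0(u)}{1-qL(u)},\qquad D(u)=\frac{D_0(u)}{1-qL(u)}.\tag{5}$$

LEMMA 4 (UNDERSTATING THE RETURN RATE). *Let $0\le q'\le q$ satisfy $q'\gamma\rho/\alpha\le1$. In any $(\alpha,q,\rho)$-campaign, compute the path of Lemma 1 for the return rate $q'$, and select policies by (4) using their true costs. The resulting monotone schedule is $(1-\kappa)/(1-q'\gamma)$-competitive.*

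PROOF. Use primes for the campaign with return rate $q'$. By (5),
$$(D(u),R(u))=c(u)\,(D'(u),R'(u)),\qquad 1\le c(u)=\frac{1-q'L(u)}{1-qL(u)}\le C:=\frac{1-q'\gamma}{1-\kappa}.$$
Applying this to an optimal stationary policy gives $\mathrm{OPT}(V)\le C\cdot\mathrm{OPT}'(V)$. It remains to show that $R(u^V)\ge\mathrm{OPT}'(V)$.

If $\tau(V)=1$, then $u^V$ maximizes $R'$ and the claim is clear. Otherwise $D(u^V)=V$. With $c=c(u^V)$,
$$R(u^V)=c\cdot\mathrm{OPT}'(V/c)\ge\mathrm{OPT}'(V),$$
because $\mathrm{OPT}'$ is concave and $\mathrm{OPT}'(0)\ge0$. □

The matching lower bound works as a ratchet. Each new budget makes one new offer affordable, and that offer is reached through a particular entry keyword. The optimal policy needs only that entry. A monotone schedule must also keep its earlier entries, which use up users who would have returned. It has to compensate by raising the new entry further, and this makes the next step worse.

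LEMMA 5 (RATCHET). *Let $0<\varepsilon\le\kappa<1$. There is $\theta_0=\theta_0(\kappa,\varepsilon)$ with the following property. Whenever $q(1-\alpha)=\kappa$ and $\theta\ge\theta_0$, some $(\alpha,q,\rho)$-campaign has no $(1-\kappa+\varepsilon)$-competitive monotone schedule. For fixed $\kappa$, it has $O(\varepsilon^{-2})$ keywords.*

PROOF. *Construction.* Let $m=\lceil4/\varepsilon\rceil$, and let $M$ be the least integer with $(1+\varepsilon/8)^M(1-\kappa)>1$. Put
$$N=mM,\qquad \eta=\frac{\varepsilon\kappa(1-\kappa)}{16N},\qquad \theta_0=2\eta^{-2N}.$$
For $j=1,\dots,N$, let
$$c_j=\kappa\eta^{N+1-j},\qquad W_j=\eta^{-2j},\qquad k_j=\max(1,W_j/\rho).$$
There are three kinds of keywords.

- The *dead end* $o$ has price 1. Under both levels, the user stays there with probability $\gamma$.
- The *entries* $x_1,\dots,x_m$ have price 1, and $\beta$ is uniform on them. Without an ad, the user lapses with probability $\gamma$. With an ad at $x_i$, the user moves to each of the $M$ offers $y_j$ with $j\equiv i\pmod m$ with probability $\gamma/M$.
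- The *offer* $y_j$, for $j=1,\dots,N$, has price $\min(\rho,W_j)$. Under both levels, the user stays with probability $1-1/k_j$ and moves to $o$ with probability $(1-c_j)/k_j-\alpha$. The remaining probability $c_j/k_j$ is a conversion with an ad and a lapse without one.

These probabilities are nonnegative. If $k_j=1$, this follows from $c_j\le\kappa\le\gamma$. Otherwise, $\rho/\alpha\ge\theta_0=2W_N$ gives $k_j\alpha\le1/2$, and $c_j\le1/2$. Positive carryover holds.

A user who enters $y_j$ makes $k_j$ visits to it in expectation. Under a stationary policy $u$, this user costs $u(y_j)W_j$ at $y_j$, converts with probability $u(y_j)c_j$, and lapses with probability at most $c_j\le\eta$. A session enters at most one offer.

*The optimum.* Fix $j$, let $x_i$ be its entry, and put $V_j=2W_j/(1-\kappa)$. Consider the policy that advertises only on $x_i$ and $y_j$. It has $D_0\le1+W_j\le2W_j$, so by (5) it is feasible for $V_j$. It also has $R_0=\gamma c_j/N$ and $L\ge\gamma(1-1/m)$. Hence
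$$\mathrm{OPT}(V_j)\ge\frac{\gamma c_j/N}{1-\kappa+\varepsilon/4}\ge\frac{\kappa c_j}{N}.\tag{6}$$

*An arbitrary feasible policy.* Let $u$ be stationary with $D(u)\le V_j$. Let $\bar u$ be its average over the entries, and put $Y=1-\kappa+\kappa\bar u$. Since $L(u)\le\gamma(1-\bar u)+\eta$, we have $1-qL(u)\ge Y-\eta$. We bound the revenue from three groups of offers.

- The offer $y_j$ earns at most $u(x_i)(\gamma c_j/N)/(Y-\eta)$.
- Earlier offers earn at most $\eta c_j$ per session, and so at most $\eta c_j/(1-\kappa)$ in total.
- Later offers earn at most $\eta c_j/W_j$ per unit of cost, and so at most $2\eta c_j/(1-\kappa)$ in total.

By (6), the last two groups together earn at most $(3\varepsilon/16)\,\mathrm{OPT}(V_j)$. Therefore
$$\frac{R(u)}{\mathrm{OPT}(V_j)}\le u(x_i)\,\frac{1-\kappa+\varepsilon/4}{Y-\eta}+\frac\varepsilon2 .$$
Suppose the left side is at least $1-\kappa+\varepsilon$. Using $\eta\le\varepsilon Y/16$ and $1-\kappa+\varepsilon/4\le1$, we obtain
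$$u(x_i)\ge\frac{1-\kappa+\varepsilon/2}{1-\kappa+\varepsilon/4}(Y-\eta)\ge\Big(1+\frac\varepsilon4\Big)\Big(1-\frac\varepsilon{16}\Big)Y\ge\Big(1+\frac\varepsilon8\Big)Y.\tag{7}$$

*The ratchet.* Suppose a monotone schedule is $(1-\kappa+\varepsilon)$-competitive. The budgets $V_j$ increase with $j$. Let $\varphi_0=0$, and for $l\ge1$ let $\varphi_l$ be the smallest advertising probability of an entry at the budget $V_{lm}$.

At each budget $V_j$ with $(l-1)m<j\le lm$, monotonicity gives
$$Y\ge1-\kappa+\kappa\varphi_{l-1}\ge\max(1-\kappa,\varphi_{l-1}).$$
Every entry has an offer in this block. By (7) and monotonicity,
$$\varphi_l\ge(1+\varepsilon/8)\max(1-\kappa,\varphi_{l-1}).$$
Hence $\varphi_M\ge(1+\varepsilon/8)^M(1-\kappa)>1$, which is impossible. □

THEOREM 3 (TIGHT COMPETITIVE RATIO). *Let $c^*(\alpha,q,\rho)$ be the supremum of the $c\le1$ such that every $(\alpha,q,\rho)$-campaign has a $c$-competitive monotone schedule. For $\theta\ge1$,*
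$$c^*\ge\frac{1-\kappa}{1-\kappa/\theta}.$$
*For fixed $\kappa\in(0,1)$, $c^*\to1-\kappa$ as $\theta\to\infty$. The ratio $1-\kappa$ is attained on every campaign by the greedy path for $q=0$, stopped according to the true cost.*

PROOF. Apply Lemma 4 with $q'=q/\theta$ and with $q'=0$. Lemma 5 gives the matching upper bound on $c^*$. □

**Note.** The limit can be approached with $\alpha$ fixed and $\rho\to\infty$, or with equal prices and $\alpha\to0$. For $\alpha=1/2$ and $q=1$, the guarantee is at least $\rho/(2\rho-1)$, and it tends to exactly $1/2$.

## 7. A PARALLEL LOWER BOUND WITHOUT RETURNS

We now take $q=0$, as in [4]. The transition probabilities and the budget are fixed, and the input is the vector of positive prices.

DEFINITION 2. A *$(p,\Delta)$-algorithm* works in rounds. In each round it chooses, as a function of the earlier answers, at most $p$ real polynomials of degree at most $\Delta$ in the prices, and learns their signs. All other computation is free. It *decides* a keyword $x$ if it correctly reports whether $x$ is advertised whenever all optimal stationary policies agree on this.

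The greedy algorithm, started from the empty campaign, is an $(n^2,1)$-algorithm with at most $n$ rounds. Its marginal revenues do not depend on the prices, and its marginal costs are linear in them. So one round can compare all marginal ratios and test every candidate against the budget. Without carryover the problem is a fractional knapsack, and two such rounds suffice.

We use Warren's theorem [12]: $s\ge2$ real polynomials of degree at most $\Delta$ in two variables have at most $(2e\Delta s)^2$ sign patterns without zeros. Replace each of $p$ polynomials $P$ by the pair $P\pm\xi$, for a small $\xi>0$. This shows that the $p$ polynomials have at most
$$\Lambda=(11p\Delta)^2$$
sign patterns with zeros allowed.

THEOREM 4 (PARALLEL LOWER BOUND). *For every $\alpha\in(0,1)$ and $n\ge4$, there are an acyclic $n$-keyword model with positive carryover and $q=0$, a budget, and a keyword, such that every $(p,\Delta)$-algorithm deciding that keyword needs at least*
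$$\frac{n-3}{2\log_2(11p\Delta)}$$
*rounds on some price vector.*

PROOF. *Construction.* Let $m=n-1$. Apply Lemma 2 to the tent program, with return rate 1, a sufficiently large $\rho$, and $\delta=2^{-m-2}$. From this auxiliary campaign we keep the numbers $r_i,p_{ij},b_i,\lambda_0$ and the convex function $\mu(\lambda)\ge0$.

The new model has keywords $x_1,\dots,x_m,y$, with $\beta(x_i)=\gamma/(4m)$ and $\beta(y)=1-\gamma/4$. The budget is $\gamma/2$. An ad at $x_i$ converts the user with probability $r_i$ and moves the user to $x_j$, for $j<i$, with probability $p_{ij}$. An ad at $y$ converts the user with probability $\gamma$. All other outcomes are departures. We restrict the input to the prices
$$d(y)=\gamma,\qquad d(x_i)=\lambda+b_i\nu,\qquad(\lambda,\nu)\in Q=(0,\infty)^2.$$

At multiplier 1, the advantage of $y$ is zero, and the advantage of $x_i$ is
$$F_i(\lambda,\nu)=r_i-\lambda-b_i\nu+\sum_{j<i}p_{ij}F_j(\lambda,\nu)^+.\tag{8}$$
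A policy consistent with multiplier 1 spends no more on $x_1,\dots,x_m$ than it earns there, which is at most $\gamma/4$. Its spending at $y$ can be any amount up to $\gamma(1-\gamma/4)\ge\gamma/2$. So some consistent policy spends exactly the budget. By Facts 2 and 3, all optimal stationary policies advertise on $x_m$ if $F_m>0$, and none does if $F_m<0$.

*The decision boundary has many edges.* By induction on (8), each $F_i$ is convex and piecewise linear on $\mathbb R^2$, and decreases in $\nu$ at rate at least $b_i$. The zero set of $F_m$ is therefore the graph of a convex piecewise linear function $\nu=\psi(\lambda)$.

Comparing (3) with (8) shows that, for $0\le\lambda\le\lambda_0/2$, the value $F_i(\lambda,\mu(\lambda))$ is the advantage of $x_i$ in the auxiliary campaign. Put $\lambda=t\lambda_0/2$. By Lemma 3, $g_m(t)=2^{-m}$ at the odd multiples of $2^{1-m}$, and $g_m(t)=-2^{-m}$ at the even multiples. Hence $\psi-\mu$ is positive at the $2^{m-2}$ odd multiples in $(0,1)$, and negative at the even multiples between them.

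On an interval where $\psi$ is affine, $\psi-\mu$ is concave, so it cannot be negative between two points where it is positive. These $2^{m-2}$ points thus belong to different linear pieces of $\psi$. At each of them $\lambda>0$ and $\psi>\mu\ge0$. So the graph of $\psi$ contains segments inside $Q$ on $2^{m-2}$ distinct lines.

*Counting tests.* Suppose an algorithm decides $x_m$ in $T$ rounds. At least one round is needed, since both answers occur. On our inputs, its tests are polynomials in $(\lambda,\nu)$ of degree at most $\Delta$, so each round has at most $\Lambda$ outcomes. At most $\sum_{j<T}\Lambda^j\le2\Lambda^{T-1}$ nodes of its decision tree ask tests on these inputs.

Let $\Pi$ be the product of all those tests that are not identically zero. Then $\Pi\ne0$ and
$$\deg\Pi\le2p\Delta\Lambda^{T-1}\le\Lambda^T.$$
Near any point of $Q$ where $\Pi\ne0$, the algorithm follows one path and gives one answer. Every point of the graph of $\psi$ in $Q$ has nearby inputs that require different answers. So $\Pi$ vanishes on all the segments above, and it has $2^{m-2}$ distinct linear factors. Thus $\Lambda^T\ge2^{m-2}=2^{n-3}$. □

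When $p$ and $\Delta$ are polynomial in $n$, the number of rounds of the greedy algorithm is therefore optimal up to a factor $O(\log n)$. The theorem does not cover approximation algorithms, or machines with unrestricted access to the bits of the prices.

## 8. CONCLUSIONS

With two advertising levels, greedy budget allocation under positive carryover tolerates returning users exactly up to the threshold $q\rho(1-\alpha)=\alpha$. Beyond it, the optimal campaign can pass through exponentially many keyword sets as the budget grows. Schedules of stationary policies that never withdraw an ad still secure a $1-q(1-\alpha)$ fraction of the optimum, and far above the threshold this is the best possible guarantee. Without returns, the greedy algorithm is nearly optimal in rounds among exact algorithms based on polynomial sign tests. The exact competitive ratio for finite $\theta>1$, and the logarithmic gap in Theorem 4, remain open.
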